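# A SHORT PROOF OF THE GRAVES–LAI THEOREM ON ASYMPTOTICALLY EFFICIENT CONTROL OF MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graves and Lai determined the least asymptotic regret, $c(\theta)\log n$, with which one can choose among finitely many stationary control laws for a Markov chain with an unknown parameter $\theta$. We give a short, self-contained proof of their lower bound and of its attainability. The original generality is retained: the state space is arbitrary, the parameter space is compact, the horizon is unknown, several laws may be optimal, and switches are counted. The bound is attained by a new rule built on a single nondecreasing likelihood score. Its analysis needs only a weak law of large numbers and Markov's inequality.

**Key words.** controlled Markov chains, asymptotic efficiency, mixture likelihood ratios, certainty equivalence, switching costs, structured bandits

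**AMS subject classifications.** 93E35, 93C40, 62L05, 62L10

## 1. Introduction and background

Let $\{X_n,n\ge0\}$ be a controlled Markov chain on a measurable space $S$. Under the action $u$, its transition density with respect to a measure $M$ is $p(x,y;u,\theta)$. The parameter $\theta$ is unknown and lies in a compact metric space $(\Theta,\rho)$. The controller has a finite set $G=\{g_1,\dots,g_L\}$ of stationary control laws, which map states to actions. For each $g\in G$ and $\theta\in\Theta$, the chain is assumed irreducible, with stationary distribution $\pi^g_\theta$. A reward function $r$ defines the average rewards, assumed finite,

$$\mu_\theta(g)=\int r(x,g(x))\,d\pi_\theta^g(x),\qquad \mu^*_\theta=\max_{g\in G}\mu_\theta(g).\tag{1.1}$$

A law is *optimal* if it attains this maximum and *inferior* otherwise.

An adaptive rule $\phi$ chooses $\phi_t\in G$ from the observations up to time $t$. Let $T_n(g)$ be the number of $t<n$ with $\phi_t=g$. The regret and the expected number of costly switches are

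$$R_n(\theta)=\sum_{g\in G}(\mu_\theta^*-\mu_\theta(g))E_\theta T_n(g),\tag{1.2}$$

$$S_n(\theta)=E_\theta\,\#\{1\le t\le n:\ \phi_t\ne\phi_{t-1},\text{ and one of the two is inferior}\}.\tag{1.3}$$

The rule is *uniformly good* if $R_n(\theta)=O(\log n)$ and $S_n(\theta)=o(\log n)$ for all $\theta$.

Graves and Lai [7] proved that uniformly good rules satisfy $\liminf R_n(\theta)/\log n\ge c(\theta)$, where $c(\theta)$ is the value of a linear program. Their main result is that one rule attains this bound at every parameter where certain regularity conditions hold. It uses each inferior law at the rate given by the program and makes $o(\log n)$ costly switches.

**1.1. Earlier proofs.** The theorem extends the work of Lai and Robbins [8] on bandits and of Agrawal, Teneketzis, and Anantharam [1] on finite state and parameter spaces. The attainability proof in [7] follows a weighted maximum likelihood estimate and three likelihood ratio statistics. It obtains polynomial tail bounds from a martingale inequality quoted from a technical report, deduces almost sure limits, and then proves uniform integrability separately.

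More transparent arguments are known for independent observations. Combes, Magureanu, and Proutiere [4] treat Bernoulli and Gaussian models through a concentration inequality for empirical divergences. Dong and Ma [5], following Lattimore and Szepesvári [9], estimate, test, and then commit. They use a known horizon, a quantitative condition on Rényi divergences, and an upper confidence bound algorithm as a fallback. Wagenmaker and Foster [13] obtain finite-time bounds. The results of [4], [5], and [13] all assume a unique optimal action.

The closest technique to ours is that of Ramdas [11], who treats independent arms in a product model and allows ties. He multiplies evidence factors that are computed on fresh blocks and bounded away from zero, so that convergence in probability is enough to control expected sample sizes. The score below is a variant of this device.

**1.2. Uncertainty adjustments via a nondecreasing score.** Suppose that one law is used for $n$ consecutive steps, and that these steps give a mixture likelihood ratio $Z(\lambda)$ against the parameter $\lambda$. We add $\log(1+Z(\lambda)/n^2)$ to the score of $\lambda$. Because of the factor $n^{-2}$, the score of the true parameter stays bounded for all time. Because of the term $1$, no score ever decreases. An unfavorable block can therefore waste time but cannot undo earlier progress, and we never have to estimate how unfavorable it is. This removes the need for tail inequalities, rates of convergence, and a fallback procedure.

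The other ingredients are classical. Designing an experiment for the estimated parameter goes back to Chernoff [3], and confidence sets based on mixtures appear in Robbins [12]. Elimination in geometrically growing rounds is familiar from bandit theory [2]. Treating a neighborhood of the bad set separately from its complement is an idea of [7].

Section 2 proves the lower bound, section 3 describes the rule, and section 4 analyzes it. Theorems 1–3 are numbered as in [7]. The construction is part of the simplification: we obtain all the conclusions of Theorems 2 and 3 of [7], under their hypotheses, for new rules. We make no claim about the particular rules defined there. As in [7], estimates and extrema over subsets of $\Theta$ are understood to be measurable.

## 2. The bad set and the asymptotic lower bound

The information numbers

$$I^g(\theta,\lambda)=\iint p(x,y;g(x),\theta)\log\frac{p(x,y;g(x),\theta)}{p(x,y;g(x),\lambda)}\,dM(y)\,d\pi^g_\theta(x)\tag{2.1}$$

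are assumed finite. Put $J(\theta)=\{j:\mu_\theta(g_j)=\mu^*_\theta\}$ and $\Theta_j=\{\theta:j\in J(\theta)\}$. The *bad set* and the constant in the lower bound are

$$B(\theta)=\{\lambda:\ J(\lambda)\cap J(\theta)=\emptyset,\ \ I^{g_j}(\theta,\lambda)=0\text{ for all }j\in J(\theta)\},\tag{2.2}$$

$$c(\theta)=\inf\Big\{\sum_{j\notin J(\theta)}c_j(\mu^*_\theta-\mu_\theta(g_j)):\ c_j\ge0,\ \sum_{j\notin J(\theta)}c_jI^{g_j}(\theta,\lambda)\ge1\text{ for all }\lambda\in B(\theta)\Big\}.\tag{2.3}$$

In this section only, $X_0$ has a fixed distribution that is absolutely continuous with respect to $M$, and we assume uniform recurrence: for each $g$ and $\theta$ there are constants $0<a\le b<\infty$ such that

$$a\le p(x,y;g(x),\theta)\le b\quad\text{for almost all }(x,y).\tag{2.4}$$

The proof below combines the entropy argument of Garivier, Ménard, and Stoltz [6] with the Poisson equation.

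**THEOREM 1.** *Assume (2.4), and let $\phi$ be uniformly good. For all $\theta\in\Theta$ and $\lambda\in B(\theta)$,*

$$\liminf_{n\to\infty}\sum_{j\notin J(\theta)}I^{g_j}(\theta,\lambda)E_\theta T_n(g_j)/\log n\ge1.\tag{2.5}$$

*Consequently $\liminf_{n\to\infty}R_n(\theta)/\log n\ge c(\theta)$ for all $\theta$.*

*Proof.* The chain almost surely avoids any $M$-null set of states, so we may discard such sets. Let $P_j$ be the transition kernel under $g_j$ and $\theta$. Let $q_j(x)$ be the inner integral in (2.1) for $g=g_j$. By (2.4), $q_j$ is bounded and $P_j(x,\cdot)\ge aM$. Thus $P_j$ contracts oscillations by the factor $1-aM(S)<1$, and

$$v_j=\sum_{t\ge0}\big(P_j^tq_j-I^{g_j}(\theta,\lambda)\big)$$

is a bounded solution of $q_j=I^{g_j}(\theta,\lambda)+v_j-P_jv_j$. If $j\in J(\theta)$, then $q_j\ge0$ has integral zero under $\pi_\theta^{g_j}\ge aM$, so $q_j=v_j=0$.

By the chain rule, the relative entropy between the laws of $(X_0,\dots,X_n)$ under $\theta$ and $\lambda$ is

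$$\mathcal K_n=E_\theta\sum_{t<n}q_{\phi_t}(X_t)=\sum_{j\notin J(\theta)}I^{g_j}(\theta,\lambda)E_\theta T_n(g_j)+E_\theta\sum_{t<n}\big[v_{\phi_t}(X_t)-v_{\phi_t}(X_{t+1})\big],$$

where laws are identified with their indices. The last sum telescopes over each stretch in which one inferior law is used. Its expectation is therefore $O(1+S_n(\theta))=o(\log n)$.

Let $\mathcal E=\{\sum_{j\in J(\theta)}T_n(g_j)\ge n/2\}$. The laws in this sum are all inferior under $\lambda$. Since $\phi$ is uniformly good, Markov's inequality gives $P_\theta(\mathcal E)\to1$ and $P_\lambda(\mathcal E)=O(n^{-1}\log n)$. By the log-sum inequality on $\mathcal E$ and its complement,

$$\mathcal K_n\ge P_\theta(\mathcal E)\log\frac1{P_\lambda(\mathcal E)}-\log2\ge(1-o(1))\log n.$$

This proves (2.5). Finally, take a subsequence along which $R_n(\theta)/\log n$ tends to its lower limit and the bounded ratios $E_\theta T_n(g_j)/\log n$, $j\notin J(\theta)$, converge. By (2.5), their limits are feasible in (2.3). ∎

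## 3. Construction of an asymptotically efficient rule

Let $(c_j(\theta))_{j\notin J(\theta)}$ be a chosen minimizer in (2.3). Set $c_j(\theta)=0$ if $j\in J(\theta)$ or if there is no minimizer. Fix a probability measure $F$ on $\Theta$ that charges every nonempty open set.

*The score.* A *run* consists of consecutive uses of one law, whose number is fixed when the run starts. For a run of length $n$ that uses $g$ and visits the states $x_0,\dots,x_n$, put

$$f(\lambda)=\prod_{t=1}^np(x_{t-1},x_t;g(x_{t-1}),\lambda),\qquad Y(\lambda)=\log\Big(1+\frac{\int f\,dF}{n^2f(\lambda)}\Big).\tag{3.1}$$

Take $Y(\lambda)=0$ if the ratio is indeterminate. The *score* $W(\lambda)$ is the sum of $Y(\lambda)$ over all runs completed so far. It starts at zero and never decreases.

*The active laws.* Let $\Delta_j(\theta)=\min\{1,\rho(\theta,\Theta_j)\}$, with $\Delta_j=1$ if $\Theta_j$ is empty. A nonempty set $A\subset\{1,\dots,L\}$ is *separated on* $C\subset\Theta$ if

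$$\sup_{j\in A,\ \theta\in C}\Delta_j(\theta)<\inf_{i\notin A,\ \theta\in C}\Delta_i(\theta)\qquad(\sup\emptyset=0,\ \inf\emptyset=\infty).\tag{3.2}$$

The full set is always separated. Let $A(C)$ be a separated set of least cardinality, with ties broken in a fixed order. One may read $\Delta_j$ as a continuous substitute for the reward gap of $g_j$. Then (3.2) says that the confidence intervals of the discarded laws lie strictly above those of the retained laws.

*Outline of the control scheme.* Put

$$h_k=(k+1)^3\log2,\qquad m_k=h_k-h_{k-1}\sim3k^2\log2.$$

The rule $\psi$ proceeds in epochs $k=1,2,\dots$, each with two phases.

*The opening round.* Choose $\hat\theta_k$ with $W(\hat\theta_k)\le\inf_\Theta W+1$. Give each law $g_j$ one run of length

$$n_{kj}=k+\big\lceil m_k\min\{c_j(\hat\theta_k),k\}\big\rceil.\tag{3.3}$$

*The doubling rounds.* For $s=1,\dots,k^3$ in turn, use the current score to form

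$$C_{k,s}=\{\lambda:W(\lambda)<h_k\},\tag{3.4}$$

and give each law $g_j$ with $j\in A(C_{k,s})$ one run of length $k2^s$.

This completes the definition of $\psi$. Epoch $k$ ends at a time whose logarithm is about $h_k$. We shall show that the opening rounds supply the exploration prescribed by (2.3), and that the doubling rounds add a negligible amount.

From now on $\theta_0$ is the true parameter. Write $J=J(\theta_0)$, $B=B(\theta_0)$, $c_j=c_j(\theta_0)$, and $I_j(\lambda)=I^{g_j}(\theta_0,\lambda)$. Let $B_\delta=\{\lambda:\rho(\lambda,B)<\delta\}$, which is empty if $B$ is. The symbols $P_x^j$ and $E_x^j$ refer to the chain started at $x$ and controlled by $g_j$ under $\theta_0$. For this chain, set

$$\ell_t(\lambda)=\log\frac{p(X_{t-1},X_t;g_j(X_{t-1}),\theta_0)}{p(X_{t-1},X_t;g_j(X_{t-1}),\lambda)}.$$

We use the following conditions.

**(C1)** For $j\notin J$, the function $c_j(\cdot)$ is continuous at $\theta_0$.

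**(C2)** Each $I_j$ is continuous on $\Theta$.

**(C3)** If $\lambda\ne\theta_0$ lies in $\bigcup_{j\in J}\Theta_j$, then $\max_{1\le i\le L}I_i(\lambda)>0$. Also, for all $i\notin J$ and $\delta>0$,
$$\inf_{\Theta_i\cap B}I_i>0,\qquad\inf_{\Theta_i\setminus B_\delta}\ \max_{j\in J}I_j>0.$$

**(C4)** For all $j$ and $\theta$, we have $\sup_xE^j_x\sup_{\rho(\lambda,\theta)\le\delta}\ell_1(\lambda)^2<\infty$ for some $\delta>0$. As $\delta\to0$, the oscillation $\sup_{\rho(\lambda,\theta)\le\delta}|\ell_1(\lambda)-\ell_1(\theta)|$ tends to zero in $P^j_x$-probability, uniformly in $x$.

**(C5)** For all $j$ and $\theta$, we have $n^{-1}E_x^j\sum_{t=1}^n\ell_t(\theta)\to I_j(\theta)$, uniformly in $x$.

These are the conditions of [7], with two relaxations. There, (C1) also requires that $J(\theta)\subset J$ and that all $c_j(\theta)$ be bounded near $\theta_0$, and (C4) requires a moment of order greater than 2. Uniform recurrence is not assumed. Under (C3) the program (2.3) is feasible at $\theta_0$. Its feasible set is closed and its costs are positive, so it has a minimizer.

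**THEOREM 2.** *Assume (C1)–(C5). From every initial state, the rule $\psi$ satisfies*

$$\lim_{n\to\infty}E_{\theta_0}T_n(g_j)/\log n=c_j(\theta_0)\quad\text{for all }j\notin J(\theta_0).$$

*Hence $R_n(\theta_0)/\log n\to c(\theta_0)$. Furthermore,*

$$S_n(\theta_0)=O\big((\log n)^{1/3}\log\log n\big)=o(\log n).\tag{3.5}$$

If the program (2.3) is hard to solve, or if (C1) fails, one can replace (3.3) by $n_{kj}=k$. Call the resulting rule $\tilde\psi$.

**THEOREM 3.** *Assume (C2)–(C5). From every initial state, $\tilde\psi$ has regret $R_n(\theta_0)=O(\log n)$ and satisfies (3.5).*

## 4. A weak law, separation, and proof of Theorems 2 and 3

We may assume that some law is inferior. Call a run of $g_j$ of length $n$ *$\epsilon$-accurate* if

$$Y(\lambda)\ge n(I_j(\lambda)-\epsilon)\quad\text{for all }\lambda\in\Theta.$$

The first lemma is the only place where (C4) and (C5) are used. Its proof is a covering argument in the manner of Wald [14].

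**LEMMA 1.** *Assume (C2), (C4), and (C5). A run of $g_j$ of length $n$ satisfies $E^j_xe^{Y(\theta_0)}\le1+n^{-2}$. For each $\epsilon>0$, the probability that it is $\epsilon$-accurate tends to 1 as $n\to\infty$, uniformly in $x$.*

*Proof.* The first assertion follows by integrating $E_x^j[f(\theta)/f(\theta_0)]\le1$ with respect to $F$.

For the second, put $\Lambda_n(\lambda)=\sum_{t\le n}\ell_t(\lambda)-nI_j(\lambda)$ and fix $\theta\in\Theta$. By (C5), there is an integer $D$ with $|E_x^j\Lambda_D(\theta)|\le\epsilon D$ for all $x$. Split $\Lambda_n(\theta)$ into blocks of $D$ terms and a remainder of fewer than $D$ terms. The conditional means of the blocks, given the past, total at most $\epsilon n$ in absolute value. After these means are subtracted, the blocks are orthogonal, with bounded second moments by (C4). Hence

$$|\Lambda_n(\theta)|\le\epsilon n+\xi_n,\qquad\sup_xE_x^j|\xi_n|=O(\sqrt n).$$

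For an open ball $O$ centered at $\theta$, let $\omega_t=\sup_{\lambda\in O}|\ell_t(\lambda)-\ell_t(\theta)|$. As $O$ shrinks, (C4) shows that $\omega_1$ is bounded in $L^2$ and tends to zero in probability, both uniformly in $x$. We can therefore choose $O$ so that $\sup_xE_x^j\omega_1\le\epsilon$ and, by (C2), so that $|I_j-I_j(\theta)|\le\epsilon$ on $O$. Subtracting conditional means again gives

$$\sum_{t\le n}\omega_t\le\epsilon n+\xi_n',\qquad\sup_xE_x^j|\xi_n'|=O(\sqrt n).$$

Thus $\sup_O|\Lambda_n|\le3\epsilon n+\xi_n+\xi_n'$. Finitely many such balls cover $\Theta$. By Markov's inequality, the event $\sup_\Theta|\Lambda_n|\le4\epsilon n$ has probability tending to 1, uniformly in $x$.

The open set $V=\{I_j<\epsilon\}$ contains $\theta_0$, so $F(V)>0$. On the event just described, $\log[f(\theta)/f(\lambda)]\ge n(I_j(\lambda)-9\epsilon)$ for all $\theta\in V$ and $\lambda\in\Theta$. Therefore

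$$Y(\lambda)\ge n(I_j(\lambda)-9\epsilon)+\log(F(V)/n^2),$$

and the run is $10\epsilon$-accurate once $n$ is large. Since $\epsilon$ is arbitrary, the lemma follows. ∎

Let $P$ and $E$ refer to $\psi$ or $\tilde\psi$ under $\theta_0$, from any initial state. By the Markov property, Lemma 1 applies to each run conditionally on its past. This has two consequences.

First, the product of $e^{Y(\theta_0)}/(1+n^{-2})$ over successive runs is a supermartingale. The sum of $n^{-2}$ over all runs is at most $L\sum_{k\ge1}k^{-2}\sum_{s\ge0}4^{-s}<3L$. So the increasing limit $W_\infty$ of $W(\theta_0)$ satisfies $Ee^{W_\infty}\le e^{3L}$, and

$$P(W_\infty\ge t)\le e^{3L-t}.\tag{4.1}$$

Second, call a round $\epsilon$-accurate if all its runs are. A round of epoch $k$ has at most $L$ runs, each of length at least $k$. Hence there are constants $p_k(\epsilon)\to0$ such that, for every round of epoch $k$,

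$$P(\text{the round is not }\epsilon\text{-accurate}\mid\text{the past})\le p_k(\epsilon).\tag{4.2}$$

We turn to the deterministic part of the argument. Since $\Delta_j(\theta_0)=0$ for $j\in J$, every set that is separated on a set containing $\theta_0$ includes $J$. Thus

$$\text{if }\theta_0\in C,\text{ then }A(C)\supset J,\text{ with equality exactly when }J\text{ is separated on }C.\tag{4.3}$$

We also use the standard fact that an irreducible kernel has at most one stationary distribution [10, Chap. 10].

**LEMMA 2.** *Assume (C2) and (C3).*

(i) *$\max_iI_i(\lambda)>0$ for every $\lambda\ne\theta_0$.*

(ii) *For each $\delta>0$ there is an $\eta>0$ such that $J$ is separated on*
$$K_\eta=\{\lambda\notin B_\delta:\ \max_{j\in J}I_j(\lambda)\le\eta\}.$$

(iii) *There are $\kappa,\delta_0>0$ such that, whenever $\theta_0\in C$ and $A(C)\ne J$,*
$$\max_{i\in A(C)}I_i(\lambda)\ge2\kappa\quad\text{for all }\lambda\in C\cap B_{\delta_0}.$$

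*Proof.* (i) Suppose that $\lambda\ne\theta_0$ and all $I_i(\lambda)$ vanish. The first part of (C3) forces $\lambda\in B$. Then $\lambda\in\Theta_i\cap B$ for some $i\notin J$, and (C3) gives $I_i(\lambda)>0$, a contradiction.

(ii) We first show that

$$\Delta_j=0\ \ (j\in J)\quad\text{and}\quad\Delta_i>0\ \ (i\notin J)\qquad\text{on }K_0.\tag{4.4}$$

Let $\lambda\in K_0$ and $j\in J$. Since $I_j(\lambda)=0$, the kernels of $g_j$ under $\lambda$ and $\theta_0$ agree at $\pi^{g_j}_{\theta_0}$-almost every state. So $\pi_{\theta_0}^{g_j}$ is also the stationary distribution under $\lambda$, and $\mu_\lambda(g_j)=\mu^*_{\theta_0}$. The laws indexed by $J$ therefore have equal rewards under $\lambda$. One of them is optimal under $\lambda$, because $\lambda\notin B$. Hence all of them are, and $\Delta_j(\lambda)=0$.

If $\Delta_i(\lambda)=0$ for some $i\notin J$, then $\lambda$ is a limit of points of $\Theta_i\setminus B_{\delta/2}$. Along these points $\max_{j\in J}I_j\to0$, contrary to (C3). This proves (4.4).

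Since $K_0$ is compact, for some $\zeta>0$ it lies in the open set where $\Delta_j<\zeta$ for all $j\in J$ and $\Delta_i>2\zeta$ for all $i\notin J$. The compact sets $K_\eta$ decrease to $K_0$ as $\eta\downarrow0$, so one of them lies in this open set too.

(iii) By (C3), choose $\kappa>0$ with $I_i\ge3\kappa$ on $\Theta_i\cap B$ for all $i\notin J$. These sets cover $B$. By uniform continuity, there is a $\delta_1>0$ such that, for $0<\delta\le\delta_1$,

$$\text{each }\lambda\in B_\delta\text{ has an index }i\text{ with }\Delta_i(\lambda)<\delta\text{ and }I_i(\lambda)\ge2\kappa.\tag{4.5}$$

In particular $\theta_0\notin B_{\delta_1}$, so (4.4) gives $\Delta_j(\theta_0)>0$ for $j\notin J$. Let $\delta_0$ be the least of these numbers and $\delta_1$.

If $\theta_0\in C$ and $A(C)\ne J$, then $A(C)$ contains some $j\notin J$ by (4.3). The left side of (3.2) is then at least $\delta_0$. For $\lambda\in C\cap B_{\delta_0}$, the index supplied by (4.5) has $\Delta_i(\lambda)<\delta_0$, so it must belong to $A(C)$. ∎

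An inferior law is used at most

$$Q_k=\sum_{s=1}^{k^3}k2^s\,\mathbf 1\{A(C_{k,s})\ne J\}$$

times in the doubling rounds of epoch $k$. The theorems follow from the next two lemmas, one for each phase.

**LEMMA 3.** *Under (C1)–(C5), the rule $\psi$ satisfies $E|n_{kj}/m_k-c_j|\to0$ for all $j\notin J$.*

**LEMMA 4.** *Under (C2)–(C5), both rules satisfy $\sum_{i\le k}EQ_i=O(h_k)$. If (C1) also holds, this sum is $o(h_k)$ for $\psi$.*

*Proof of Theorem 2.* For large $k$, epoch $k$ ends at a time between $2^{k^3}$ and $2^{(k+1)^3}$. Given a large $n$, choose $k$ with $2^{k^3}\le n<2^{(k+1)^3}$. Then time $n$ belongs to epoch $k$ or $k+1$, and $h_{k-1}\sim h_{k+1}\sim\log n$. For $j\notin J$,

$$\sum_{i\le k-1}n_{ij}\le T_n(g_j)\le\sum_{i\le k+1}(n_{ij}+Q_i).\tag{4.6}$$

By Lemmas 3 and 4, both bounds have expectation $(c_j+o(1))\log n$. The assertion about the regret follows from (1.2).

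Each switch counted in (1.3) occurs at an end of a run of an inferior law. Since the lengths double, at most $\log_2(1+Q_i)$ doubling rounds of epoch $i$ contain such a run. Jensen's inequality and the bound $EQ_i=O(i^3)$ give

$$S_n(\theta_0)\le2L\sum_{i\le k+1}\big(1+\log_2(1+EQ_i)\big)=O(k\log k),$$

which is (3.5). ∎

*Proof of Theorem 3.* Use (4.6) with $n_{ij}=i$ and the first assertion of Lemma 4. The bound on switches is unchanged. ∎

*Proof of Lemma 3.* Fix $\delta>0$. By Lemma 2(i) and compactness, there is a $\gamma>0$ with $\max_iI_i\ge2\gamma$ on $\{\lambda:\rho(\lambda,\theta_0)\ge\delta\}$. If any one of the epochs in $[k/2,k)$ has a $\gamma$-accurate opening round, then $W\ge\gamma k/2$ on this set when epoch $k$ starts. At that time, however, $W(\hat\theta_k)\le W_\infty+1$. So (4.1) and (4.2) give, for large $k$,

$$P\big(\rho(\hat\theta_k,\theta_0)\ge\delta\big)\le2^{-\lfloor k/2\rfloor}+e^{3L+1-\gamma k/2}=o(1/k).$$

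Since $\delta$ is arbitrary, (C1) implies that $\min\{c_j(\hat\theta_k),k\}\to c_j$ in $L^1$. The lemma follows from (3.3) and $k=o(m_k)$. ∎

*Proof of Lemma 4.* Take $\kappa$ and $\delta_0$ from Lemma 2(iii). Fix $\delta\in(0,\delta_0]$, take $\eta$ from Lemma 2(ii), and put $H=\{\lambda:\max_{j\in J}I_j(\lambda)>\eta\}$. Then $\Theta=H\cup B_\delta\cup K_\eta$. Throughout the proof, $k$ is large.

*Step 1: The optimal laws eliminate $H$.* Let $\Omega_k$ be the event that $W\ge h_k$ on $H$ when epoch $k$ starts. Suppose that $W_\infty<h_{k-1}$. By (4.3), every doubling round of epoch $k-1$ then runs all the optimal laws. If even one of these rounds with index $s>k$ is $(\eta/2)$-accurate, it raises $W$ on $H$ by at least $(k-1)2^s\eta/2\ge h_k$. Since $p_{k-1}(\eta/2)\le1/4$, we obtain from (4.1) and (4.2) that

$$P\big(\Omega_k^c\cup\{W_\infty\ge h_{k-1}\}\big)\le e^{3L}2^{-k^3}+4^{\,k-(k-1)^3}=O(2^{-k^3}).$$

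As $Q_k\le k2^{k^3+1}$, this event contributes $O(k)$ to $EQ_k$. Therefore

$$EQ_k\le O(k)+\sum_{s=1}^{k^3}w_s,\tag{4.7}$$

where

$$w_s=k2^sP(N_s),\qquad N_s=\Omega_k\cap\{\theta_0\in C_{k,s},\ A(C_{k,s})\ne J\}.$$

The event $N_s$ is determined when round $s$ starts. The sets $C_{k,s}$ decrease with $s$, and separation passes to subsets, so (4.3) gives $N_{s+1}\subset N_s$.

*Step 2: Further exploration reduces the deficit on $B_\delta$.* At the start of round $s$, define the deficit

$$d_{k,s}=\sup_{\lambda\in B_\delta}(h_k-W(\lambda))^+.$$

It is nonincreasing in $s$. On $N_s$, the set $C_{k,s}$ misses $H$, and it is not contained in $K_\eta$ because $J$ is not separated on it. Hence it meets $B_\delta$, and $d_{k,s}>0$.

If $N_s$ occurs and round $s$ is $\kappa$-accurate, Lemma 2(iii) shows that $W$ rises by at least $\kappa k2^s$ everywhere on $C_{k,s}\cap B_\delta$. Thus $d_{k,s+1}\le(d_{k,s}-\kappa k2^s)^+$. If $N_{s+1}$ also occurs, then $d_{k,s+1}>0$, so the deficit has fallen by at least $\kappa k2^s$. For $s<k^3$ we conclude that

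$$k2^s\,\mathbf 1_{N_{s+1}}\le\frac{d_{k,s}-d_{k,s+1}}{\kappa}+k2^s\,\mathbf 1_{N_s}\mathbf 1\{\text{round }s\text{ is not }\kappa\text{-accurate}\}.$$

Take expectations and use $p_k(\kappa)\le1/4$:

$$\tfrac12w_{s+1}\le\kappa^{-1}E(d_{k,s}-d_{k,s+1})+\tfrac14w_s.$$

Write $d_k^*=d_{k,k^3}$. Summing over $s$ and using $w_1\le2k$ gives

$$\sum_{s=1}^{k^3}w_s\le4k+\frac4\kappa E(d_{k,1}-d_k^*).\tag{4.8}$$

*Step 3: Little new deficit is created.* In passing from epoch $k-1$ to epoch $k$, the threshold rises by $m_k$. Let $V_k(\lambda)\ge0$ be the increase of $W(\lambda)$ in the opening round of epoch $k$, and put

$$z_k=\sup_{\lambda\in B_\delta}(m_k-V_k(\lambda))^+\le m_k.$$

Since $W$ never decreases, $d_{k,1}\le d^*_{k-1}+z_k$. Insert this in (4.8) and sum (4.7) over the epochs. The deficits telescope, and the finitely many early epochs contribute a constant. Hence

$$\sum_{i\le k}EQ_i\le O(k^2)+\frac4\kappa\sum_{i\le k}Ez_i.\tag{4.9}$$

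The bound $z_i\le m_i$ proves the first assertion.

Now assume (C1), consider $\psi$, and let $\epsilon>0$. By (2.3), $\sum_{j\notin J}c_jI_j\ge1$ on $B$. By uniform continuity, we may take $\delta$ and a number $\epsilon'>0$ so small that

$$\sum_{j\notin J}c_j(I_j-\epsilon')\ge1-\epsilon\quad\text{on }B_\delta.$$

With probability tending to 1, the opening round of epoch $k$ is $\epsilon'$-accurate. In that case $V_k\ge\sum_{j\notin J}n_{kj}(I_j-\epsilon')$, because the runs of the optimal laws contribute nonnegative amounts. The functions $I_j$ are bounded, so Lemma 3 gives $P(z_k\le2\epsilon m_k)\to1$. Since $z_k\le m_k$ always, $Ez_k\le3\epsilon m_k$ for large $k$. By (4.9),

$$\limsup_{k\to\infty}\frac1{h_k}\sum_{i\le k}EQ_i\le\frac{12\epsilon}{\kappa}.$$

The constant $\kappa$ does not depend on $\delta$ or $\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎
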